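\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\bz}{\mathbf 0}
\newcommand{\St}{{\rm St}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\Diag}{{\rm Diag}}

\begin{document}
\title{Quadratic Optimization with Orthogonality Constraints: \\
A Short Proof of the {\L}ojasiewicz Inequality \\ and the Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many eigenvalue computations amount to minimizing $\tr(X^TAXB)$ over matrices $X$ with orthonormal columns. Liu, Wu, and So showed that for arbitrary symmetric $A$ and $B$, this problem satisfies a {\L}ojasiewicz inequality with exponent $1/2$ and a Lipschitzian error bound at all of its critical points. We derive both results in a few lines from the spectral theorem. The key observation is that a suitable eigenbasis of $XBX^T$ consists of approximate eigenvectors of $A$, with an error bounded by a multiple of the gradient norm. The proof needs no description of the critical set, no Hessian, and no separate treatment of repeated or zero eigenvalues. It also gives the multiplicative constants explicitly, and they do not involve the dimensions.
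\end{abstract}

\section{Introduction}
Principal component analysis and many other spectral computations can be formulated as
\begin{equation}\label{eq:problem}
\min_{X\in\St(m,n)}\ \left\{F(X)=\tr\left(X^TAXB\right)\right\},
\end{equation}
where $A\in\R^{m\times m}$ and $B\in\R^{n\times n}$ are symmetric, $m\ge n$, and $\St(m,n)=\{X\in\R^{m\times n}\mid X^TX=I_n\}$ is the Stiefel manifold. The speed of line-search methods for Problem~\eqref{eq:problem} (see, e.g.,~\cite{AMS08}) is governed by the behavior of $F$ near its critical points, which may be saddle points and need not be isolated. Liu, Wu, and So~\cite{LWS15} (see also the journal version~\cite{LSW19}) proved that the \emph{{\L}ojasiewicz exponent} is $1/2$ at every critical point, and they deduced linear convergence through the framework of Schneider and Uschmajew~\cite{SU15}. The proof in~\cite{LWS15} rests on a \emph{local error bound} for the critical set. To obtain it, the authors parametrize that set, estimate the distance to each of its pieces by means of two families of Procrustes problems, compare the result with the gradient block by block, and then give a further argument for singular $B$. A second route is available from Morse theory. For $m=n$, the function $F$ is Morse--Bott. This goes back to Duistermaat, Kolk, and Varadarajan~\cite{DKV83}, and Bozma, Gillam, and \"Ozt\"urk~\cite{BGO18} gave a proof by linear algebra. Morse--Bott functions have exponent $1/2$ (see, e.g.,~\cite{F18}), and the case $m>n$ can be reached by padding $B$ with zeros. On this route one has to show that the critical set is a manifold, compute the Hessian, identify its kernel with the tangent space of that manifold, and then pass from this infinitesimal statement to an inequality. More recent general tools include equivalences among such properties at local minima~\cite{RB23} and a rule for reducing by symmetry~\cite{JO26}, but they still require an estimate for the problem at hand. For the sphere and a matrix $A$ with simple eigenvalues, Balashov and Tremba~\cite[Lemma 2]{BT19} expressed the error bound constant through the smallest eigenvalue gap.

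Both of the above routes start from a critical point and study its neighborhood. In this paper we start instead from an arbitrary feasible point $X$ and diagonalize the quadratic form of $A$ on each eigenspace of $XBX^T$. A single computation shows that the resulting basis is close to a family of eigenvectors of $A$ (Proposition~\ref{prop:key}). Evaluating $F$ in this basis gives the {\L}ojasiewicz inequality, without passing through the error bound. Orthonormalizing the eigenvectors gives the error bound. Thus we recover Theorems 1 and 2 of~\cite{LWS15} in full generality. The individual devices are classical. The commutator form of the gradient is that of Brockett~\cite{B91}, and bounding off-diagonal blocks by a commutator is standard in the study of almost commuting matrices (see, e.g.,~\cite{G10}). Our basis consists of Ritz vectors, to which we apply the simplest case of the $\sin\theta$ bound~\cite{DK70} and the quadratic accuracy of Rayleigh quotients~\cite{P98}. The orthonormalization uses the minimizing property of the polar factor~\cite{FH55}, and the use of separated function values is familiar from~\cite{LT93,LP18}. Our contribution is the way they are combined, and we prove each fact that we use.

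Throughout, $\mathcal O^m$ is the group of $m\times m$ orthogonal matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. We write $\sigma(S)$ for the set of eigenvalues of a symmetric matrix $S$. The distance from a point to a set is denoted by $\dist(\cdot,\cdot)$; for matrices it is measured in the Frobenius norm.

\section{Background}
\subsection{First-Order Optimality Condition in Commutator Form}
Fix $\rho>0$. The methods in~\cite{LWS15} move from $X\in\St(m,n)$ along the direction $-D_\rho(X)$ of Jiang and Dai~\cite{JD15}, where
$$
D_\rho(X)=G-X\left(2\rho\,G^TX+(1-2\rho)X^TG\right),\qquad G=\nabla F(X)=2AXB.
$$
The choice $\rho=1/4$ gives the Riemannian gradient for the metric inherited from $\R^{m\times n}$. Hence the critical set of Problem~\eqref{eq:problem} is
$$
\mathcal X=\left\{X\in\St(m,n)\mid D_{1/4}(X)=\bz\right\}.
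$$
It is non-empty, since it contains the minimizers of $F$. The next proposition lets us replace $D_\rho(X)$ by a commutator.

\begin{prop}\label{prop:comm}
For $X\in\St(m,n)$, put $M=XBX^T$ and $K=AM-MA$. Then
$$
\|K\|_F\le c_\rho\|D_\rho(X)\|_F,\qquad\mbox{where } c_\rho=\max\left\{\frac1{4\rho},\frac1{\sqrt2}\right\}.
$$
Moreover, the conditions $X\in\mathcal X$, $D_\rho(X)=\bz$, and $K=\bz$ are equivalent.
\end{prop}
\begin{proof}
Complete $X$ to a matrix $[X\ X_\perp]\in\mathcal O^m$ (the block $X_\perp$ is absent if $m=n$). Since $MX=XB$, we have $G-XG^TX=2KX$. Hence $X^TD_\rho(X)=4\rho X^TKX$ and $X_\perp^TD_\rho(X)=2X_\perp^TKX$. Furthermore, $K$ is skew-symmetric, and $X_\perp^TKX_\perp=\bz$ because $MX_\perp=\bz$. Therefore
\begin{align*}
\|D_\rho(X)\|_F^2&=16\rho^2\|X^TKX\|_F^2+4\|X_\perp^TKX\|_F^2,\\
\|K\|_F^2&=\|X^TKX\|_F^2+2\|X_\perp^TKX\|_F^2.
\end{align*}
These identities hold for every $\rho>0$, including $\rho=1/4$, and both claims follow.
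\end{proof}

\subsection{The {\L}ojasiewicz Inequality and the Error Bound}
We can now state the two theorems of Liu, Wu, and So~\cite{LWS15}. In both, $A$ and $B$ are arbitrary symmetric matrices.

\begin{thm}[{\L}ojasiewicz Inequality]\label{thm:loj}
For suitable $\delta,\eta>0$, every pair $X\in\St(m,n)$, $X^*\in\mathcal X$ with $\|X-X^*\|_F\le\delta$ satisfies
$$
|F(X)-F(X^*)|^{1/2}\le\eta\|D_\rho(X)\|_F.
$$
\end{thm}

\begin{thm}[Local Error Bound]\label{thm:eb}
For suitable $\delta,\eta>0$, every $X\in\St(m,n)$ with $\dist(X,\mathcal X)\le\delta$ satisfies
$$
\dist(X,\mathcal X)\le\eta\|D_\rho(X)\|_F.
$$
\end{thm}

Theorem~\ref{thm:loj} is the input to the convergence analysis of~\cite{SU15}, as explained in~\cite[Section 2.4]{LWS15}. We have nothing to change in that application, and we turn to the proofs.

\section{Proof of Theorems~\ref{thm:loj} and~\ref{thm:eb}}
We first restate the theorems in a quantitative form. We then prove one approximation result and deduce each theorem from it, independently of the other.

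\subsection{Preliminary Observations}
Choose $\alpha,\beta>0$ such that distinct points of $\sigma(A)$ are at least $\alpha$ apart and distinct points of $\sigma(B)\cup\{0\}$ are at least $\beta$ apart. This is always possible, since both sets are finite; multiplicities play no role. Define
$$
\kappa=\frac{2c_\rho}{\alpha\beta},\qquad
\mathcal V=\left\{\sum_{j=1}^m\mu_j\lambda_j\ \middle|\ \mu_j\in\sigma(B)\cup\{0\},\ \lambda_j\in\sigma(A)\right\}.
$$
The set $\mathcal V$ is finite. It may contain numbers that are not critical values of $F$, and this does no harm. We shall prove the following two statements.

\medskip
\noindent{\bf Theorem~\ref{thm:loj}$'$.} {\it Every $X\in\St(m,n)$ satisfies}
$$
\dist(F(X),\mathcal V)\le2\kappa^2\|A\|\,\|B\|\,\|D_\rho(X)\|_F^2.
$$

\noindent{\bf Theorem~\ref{thm:eb}$'$.} {\it Every $X\in\St(m,n)$ satisfies}
$$
\min\{\dist(X,\mathcal X),\,2\}\le2\kappa\|D_\rho(X)\|_F.
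$$

Theorem~\ref{thm:eb}$'$ gives Theorem~\ref{thm:eb} with $\delta=2$ and $\eta=2\kappa$. To deduce Theorem~\ref{thm:loj} from Theorem~\ref{thm:loj}$'$, choose $\gamma>0$ such that distinct points of $\mathcal V$ are at least $\gamma$ apart. By uniform continuity, there is a $\delta>0$ such that $|F(X)-F(X^*)|\le\gamma/2$ for all $X,X^*\in\St(m,n)$ with $\|X-X^*\|_F\le\delta$. If in addition $X^*\in\mathcal X$, then $D_\rho(X^*)=\bz$, so Theorem~\ref{thm:loj}$'$ applied to $X^*$ shows that $F(X^*)\in\mathcal V$. Thus $F(X^*)$ is a point of $\mathcal V$ nearest to $F(X)$; i.e.,
$$
|F(X)-F(X^*)|=\dist(F(X),\mathcal V).
$$
Hence Theorem~\ref{thm:loj} holds with any positive $\eta\ge\kappa\sqrt{2\|A\|\,\|B\|}$.

\subsection{Choosing an Eigenbasis of $XBX^T$}
For the rest of this section, fix $X\in\St(m,n)$, and let $M$ and $K$ be as in Proposition~\ref{prop:comm}. Note that $F(X)=\tr(AM)$ and $\sigma(M)\subseteq\sigma(B)\cup\{0\}$.

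\begin{prop}\label{prop:key}
There exist $U=[u_1\ \cdots\ u_m]\in\mathcal O^m$, $Y=[y_1\ \cdots\ y_m]\in\R^{m\times m}$, and numbers $\mu_j\in\sigma(M)$, $\lambda_j\in\sigma(A)$ such that
$$
Mu_j=\mu_ju_j,\quad Ay_j=\lambda_jy_j\quad(j=1,\ldots,m),\qquad\|U-Y\|_F\le\kappa\|D_\rho(X)\|_F.
$$
\end{prop}
\begin{proof}
In each eigenspace of $M$, choose an orthonormal basis that diagonalizes the restriction of the quadratic form $u\mapsto u^TAu$. Together these form an orthonormal basis $u_1,\ldots,u_m$ of $\R^m$ such that $Mu_j=\mu_ju_j$ and, for $i\ne j$,
$$
\mbox{either}\quad u_i^TAu_j=0\quad\mbox{or}\quad|\mu_i-\mu_j|\ge\beta.
$$
Put $t_j=u_j^TAu_j$. Since $u_i^TKu_j=(\mu_j-\mu_i)\,u_i^TAu_j$, we have
\begin{equation}\label{eq:resid}
\|K\|_F^2\ge\beta^2\sum_{j=1}^m\sum_{i\ne j}\left(u_i^TAu_j\right)^2=\beta^2\sum_{j=1}^m\|Au_j-t_ju_j\|^2.
\end{equation}
Let $\lambda_j$ be an eigenvalue of $A$ nearest to $t_j$, and let $y_j$ be the orthogonal projection (possibly zero) of $u_j$ onto its eigenspace. Every other $\lambda\in\sigma(A)$ satisfies $\alpha\le|\lambda-\lambda_j|\le2|\lambda-t_j|$. Expanding $u_j$ along the eigenspaces of $A$ therefore gives
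\begin{equation}\label{eq:round}
\|Au_j-t_ju_j\|\ge\frac\alpha2\,\|u_j-y_j\|.
\end{equation}
By~\eqref{eq:resid} and~\eqref{eq:round}, $\|U-Y\|_F\le2\|K\|_F/(\alpha\beta)$. Now apply Proposition~\ref{prop:comm}.
\end{proof}

\subsection{Estimating the Objective Value}
Take $U$, $Y$, $\mu_j$, and $\lambda_j$ from Proposition~\ref{prop:key}. We have $F(X)=\tr(AM)=\sum_j\mu_j\,u_j^TAu_j$. Since the symmetric matrix $A-\lambda_jI_m$ annihilates $y_j$, it follows that
\begin{align*}
F(X)-\sum_{j=1}^m\mu_j\lambda_j&=\sum_{j=1}^m\mu_j\,u_j^T(A-\lambda_jI_m)u_j\\
&=\sum_{j=1}^m\mu_j\,(u_j-y_j)^T(A-\lambda_jI_m)(u_j-y_j).
\end{align*}
Here $\sum_j\mu_j\lambda_j\in\mathcal V$, $|\mu_j|\le\|B\|$, and $\|A-\lambda_jI_m\|\le2\|A\|$. Hence
$$
\dist(F(X),\mathcal V)\le2\|A\|\,\|B\|\,\|U-Y\|_F^2\le2\kappa^2\|A\|\,\|B\|\,\|D_\rho(X)\|_F^2.
$$
This proves Theorem~\ref{thm:loj}$'$, and with it Theorem~\ref{thm:loj}. \qed

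\subsection{Constructing a Nearby Critical Point}
For the error bound, we make the columns of $Y$ orthonormal. The following standard property of the polar factor does this; its short proof is in the appendix.

\begin{lemma}\label{lem:polar}
Let $U\in\mathcal O^m$ and $Y\in\R^{m\times m}$ satisfy $\|U-Y\|_F<1$, and suppose that $AY=Y\Lambda$ with $\Lambda$ diagonal. Then some $Z\in\mathcal O^m$ satisfies $AZ=Z\Lambda$ and $\|U-Z\|_F\le2\|U-Y\|_F$.
\end{lemma}

Theorem~\ref{thm:eb}$'$ is trivial if $\kappa\|D_\rho(X)\|_F\ge1$. Otherwise, Lemma~\ref{lem:polar} applies to the matrices in Proposition~\ref{prop:key} with $\Lambda=\Diag(\lambda_1,\ldots,\lambda_m)$. Put $\hat X=ZU^TX\in\St(m,n)$. The matrix
$$
\hat XB\hat X^T=ZU^TMUZ^T=Z\,\Diag(\mu_1,\ldots,\mu_m)\,Z^T
$$
commutes with $A=Z\Lambda Z^T$, so $\hat X\in\mathcal X$ by Proposition~\ref{prop:comm}. Consequently,
$$
\dist(X,\mathcal X)\le\|X-\hat X\|_F=\|(U-Z)U^TX\|_F\le\|U-Z\|_F\le2\kappa\|D_\rho(X)\|_F.
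$$
This proves Theorem~\ref{thm:eb}$'$, and with it Theorem~\ref{thm:eb}. \qed

\medskip
\noindent{\it Remark.} Any two points of $\St(m,n)$ are at most $2\sqrt n$ apart. Hence Theorem~\ref{thm:eb}$'$ also gives the global bound $\dist(X,\mathcal X)\le2\sqrt n\,\kappa\|D_\rho(X)\|_F$ for all $X\in\St(m,n)$.

\section{Conclusion}
We have shown that the {\L}ojasiewicz inequality and the error bound of Liu, Wu, and So both follow from one estimate for a well-chosen eigenbasis of $XBX^T$. The estimate holds at every feasible point, so the geometry of the critical set never has to be determined. In both theorems, the resulting constant $\eta$ is expressed through $\rho$, the eigenvalue gaps, and the spectral norms of $A$ and $B$ alone. We have not tried to optimize it, and it would be of interest to find the best constants.

\section*{Appendix}
\appendix
\section{Proof of Lemma~\ref{lem:polar}}
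The matrix $Y$ is invertible, because $\|Yw\|\ge1-\|U-Y\|_F>0$ for every unit vector $w$. Put $H=(Y^TY)^{1/2}$ and $Z=YH^{-1}\in\mathcal O^m$. Since $H^2\Lambda=Y^TAY$ is symmetric, $\Lambda$ commutes with $H^2$. It therefore commutes with $H$, which is a polynomial in $H^2$. Thus $AZ=Y\Lambda H^{-1}=Z\Lambda$.

Let $w_1,\ldots,w_m$ be an orthonormal eigenbasis of $H$, with eigenvalues $h_1,\ldots,h_m>0$. Then $Yw_i=h_iZw_i$, so
$$
\|(Y-Z)w_i\|=|h_i-1|=\bigl|\,\|Yw_i\|-\|Uw_i\|\,\bigr|\le\|(Y-U)w_i\|.
$$
Squaring and summing over $i$ gives $\|Y-Z\|_F\le\|Y-U\|_F$. The triangle inequality now yields $\|U-Z\|_F\le2\|U-Y\|_F$. \qed

\end{document}
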